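# Multiple Stopping Time POMDPs with Total Positivity: PSPACE-Hardness of Exact Threshold Curves & of Choosing Ad Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

For multiple stopping of a hidden Markov chain, total positivity and a monotone reward condition guarantee that the optimal policy is given by threshold curves. This paper asks whether those assumptions remove the PSPACE barrier that motivates them. All results hold under those assumptions, with a tridiagonal transition matrix, binary observations, positive rewards and a polynomial effective horizon. The number of hidden states is part of the input. The main results are as follows:

i) For every fixed number of stops, including one, deciding on which side of the threshold curve a given belief lies is PSPACE-complete. The margin between the two actions in the reduction is exponentially small.

ii) If each stop is an advertisement with one of two lengths, and the lengths and the number of stops may grow polynomially, then the optimal reward is PSPACE-hard to approximate within an inverse polynomial additive error. The advertisements have no effect on the chain or on the observations.

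iii) Unless complexity classes collapse, neither exactly optimal policies in i) nor policies of inverse polynomial accuracy in ii) always have polynomial-size circuits.

## 1 Introduction

Krishnamurthy, Aprem and Bhatt [1] study a broadcaster who places at most $L$ advertisements (ads) in a live video. Viewer interest is a Markov chain, seen only through noisy engagement counts. Partially observed Markov decision processes (POMDPs) are PSPACE-hard in general, so they look for structure. Under total positivity and a monotone reward condition, they prove that the optimal policy is described by $L$ nested threshold curves in the simplex of beliefs. They then approximate the curves by hyperplanes. Their conclusion lists the optimization of ad length as future work.

This follows an established approach to POMDPs [2,3], and it leaves a basic question open. The standard hardness proof uses controlled, unordered dynamics. In [1] the chain is uncontrolled, every part of the model respects one linear order, and the optimal policy is monotone. Is the structured problem still hard?

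### Main results and Organization

Section 2 formulates the problems and Section 3 states the results. Section 4 constructs the hidden Markov model used in both reductions. The proofs are in the appendices. Throughout, the number of hidden states $S$ is part of the input.

*1. Exact threshold curves are PSPACE-complete.* Theorem 1 concerns the model and assumptions of [1] without modification. Deciding whether to stop at a given belief is PSPACE-complete when the accuracy is specified in binary. This holds already for $L=1$, where the stopping set is convex as well as monotone.

*2. Choosing the ad length is PSPACE-hard to approximate.* Theorem 2 keeps the assumptions and offers two ad formats, each with a fixed length and price. The number of ads, the lengths, the effective horizon and the inverse accuracy are all polynomial in $S$. It is then PSPACE-hard even to tell whether the observations allow an inverse polynomial gain over the best fixed timetable.

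*3. Limits on policy parametrizations.* Corollary 1 shows that, under standard complexity assumptions, no polynomial-size circuit family achieves the accuracies in these two results. This includes any family of hyperplanes or neural networks that has polynomial description length and can be evaluated in polynomial time.

These results do not rule out an algorithm polynomial in $1/\varepsilon$ for the original problem with one format. That question is not settled here.

### Context and Related Literature

Monotonicity for partially observed multiple stopping goes back to Nakai [4]. For general POMDPs, see Lovejoy [2] and the book [3].

Papadimitriou and Tsitsiklis [5] proved PSPACE-completeness for finite horizon POMDPs, and Lusena, Goldsmith and Mundhenk [6] proved inapproximability results. Golowich, Moitra and Rohatgi [7] gave a quasipolynomial algorithm when the observations are sufficiently informative, together with lower bounds. PSPACE-hardness is also known for questions about likelihood ratio tests between hidden Markov models [8] and for online stochastic matching [9]. These results do not cover uncontrolled chains under the assumptions of [1].

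On the positive side, Chen and Goldberg [10] approximate any bounded single stopping problem in polynomial time for each fixed additive accuracy. So Theorem 1 with $L=1$ cannot hold with a constant margin unless PSPACE $=$ BPP. Multiplicative guarantees are given in [11]. For many stops, [12] achieves an error equal to a fixed fraction of the horizon.

Two ideas used below are borrowed. The game in Appendix C.1 is a game against nature [13] built from the proof of IP $=$ PSPACE [14,15,16]. It uses Shamir's observation that the verifier needs only logarithmic memory if it can reread its coins. Appendix B.2 hides a nonmonotone computation on balanced inputs of a monotone system, in the spirit of Berkowitz's slice functions [17]. The contribution here is to realize such computations in a time-homogeneous, totally positive stopping model.

## 2 Multiple stopping with one or two ad formats

### 2.1 Optimal multiple stopping

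A Markov chain $X_t$ on $\{1,\dots,S\}$ has transition matrix $P$ and initial distribution $\pi_0$. At each time $t\ge1$ the decision maker observes $Y_t$, drawn from row $X_t$ of the observation matrix $B$. The action at time $t\ge0$ may depend on $Y_1,\dots,Y_t$. A policy $\mu$ chooses at most $L$ times $\tau_1<\tau_2<\cdots$ and earns

$$J_\mu=\mathbb E\sum_l\rho^{\tau_l}r(X_{\tau_l}),\qquad 0<\rho<1 .$$

Randomized policies are mixtures of deterministic ones, so it suffices to optimize over the latter.

Let $Q_{\rm stop}$ and $Q_{\rm cont}$ be the optimal rewards among policies that stop and continue, respectively, at time $0$. The *stopping set* $\mathcal S^L$ consists of the beliefs $\pi_0$ with $Q_{\rm stop}\ge Q_{\rm cont}$.

### 2.2 Two ad lengths

There are two formats $f\in\{1,2\}$, with integer lengths $1\le D_1<D_2$ and prices $c_1,c_2\in[1,2]$. An ad of format $f$ started at time $\tau$ earns $c_f\rho^\tau r(X_\tau)$. The next ad cannot start before time $\tau+D_f$. At most $L$ ads may be shown. The chain and the observations continue unaffected during an ad. Section 2.1 is the case of a single format with length and price $1$.

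A *schedule* is a feasible list $z=((\tau_l,f_l))_l$. A *timetable* is a policy whose schedule does not depend on the observations. Let $J^*$ be the optimal reward and $J^\circ$ the optimal reward among timetables.

Instances are given by explicit matrices and vectors of rational numbers.

## 3 Complexity under the structural assumptions

### 3.1 Assumptions

A matrix is totally positive of order 2 (TP2) if all its $2\times2$ minors are nonnegative. The assumptions of [1] are:

- **(A1)** $P$ is TP2.
- **(A2)** $B$ is TP2.
- **(A3)** The entries of $(I-\rho P)r$ are nonincreasing.

Under (A1)–(A3), Theorem 1 of [1] shows that each $\mathcal S^l$ is separated from its complement by a threshold curve, and that $\mathcal S^{l-1}\subset\mathcal S^l$.

Let $\mathcal T$ be the class of instances that satisfy (A1)–(A3) and also have a tridiagonal $P$, two observation symbols, and $0<r(i)\le1$ for all $i$.

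### 3.2 Main Result 1: Hardness of the threshold curves

**Theorem 1.** *Fix $L\ge1$. The following promise problem is PSPACE-complete. The input is an instance of Section 2.1 in $\mathcal T$ with $1/(1-\rho)\le8S^2$, and a rational $\varepsilon>0$ written in binary, such that $|Q_{\rm stop}-Q_{\rm cont}|\ge\varepsilon$. The question is whether $\pi_0\in\mathcal S^L$.*

The proof is in Appendix B.

*Discussion:* Monotonicity orders the decisions at comparable histories, but it says little about a large family of incomparable ones. The reduction makes exponentially many histories lie extremely close to the threshold curve. It also makes every other history easy to evaluate. The decisions near the curve then evaluate a quantified Boolean formula.

### 3.3 Main Result 2: Hardness of choosing the ad length

**Theorem 2.** *For every fixed integer $k\ge1$ there are a constant $k'$ and a polynomial-time algorithm with the following property. Given a quantified Boolean formula, it outputs an instance of Section 2.2 in $\mathcal T$ and rationals $J_0$ and $\varepsilon>0$ such that*

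$$L,\quad D_2,\quad \frac1{1-\rho},\quad \frac1\varepsilon\ \le\ S^{k'},$$

*and:*

- *A. If the formula is true, then $J^*\ge J_0+\varepsilon$.*
- *B. If the formula is false, then $J^*\le J_0+\varepsilon S^{-k}$.*
- *C. In both cases, $|J^\circ-J_0|\le\varepsilon S^{-k}$.*

*In particular, approximating $J^*$ within an inverse polynomial additive error is PSPACE-hard on $\mathcal T$.*

The proof is in Appendix C.

*Discussion:* With two lengths, one schedule can overtake another, so the start time of the latest ad can serve as the memory of an arbitrary automaton. The obstacle is (A3). Under it, every favorable observation is an argument for advertising earlier, and this common effect is larger than any signal that can be encoded. The reduction cancels it by giving all competitive schedules the same sum of start times.

### 3.4 Consequences for policy approximation

A circuit *implements* a policy for $N$ steps if it computes the first $N$ actions from the observations. Write $|I|$ for the bit length of an instance.

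**Corollary 1.**

- *A. Suppose every instance in $\mathcal T$ with one format, $L=1$ and $1/(1-\rho)\le8S^2$ has an optimal policy that can be implemented for $N$ steps by a circuit of size $\mathrm{poly}(|I|,N)$. Then $\mathrm{PSPACE}=\mathrm{NP}^{\mathrm{PP}}$.*
- *B. Suppose every two-format instance in $\mathcal T$ has, for every $\varepsilon>0$, an $\varepsilon$-optimal policy that can be implemented for $N$ steps by a circuit of size $\mathrm{poly}(|I|,N,L,D_2,1/(1-\rho),1/\varepsilon)$. Then $\mathrm{PSPACE}=\mathrm{MA}$. If one randomized algorithm runs such policies within this time bound, then $\mathrm{PSPACE}=\mathrm{BPP}$.*

**Remark 1.** The chains in the reductions have absorbing states. Both theorems remain true for irreducible birth–death chains, the type of chain fitted to data in [1].

The corollary and the remark are proved in Appendix D.

## 4 A totally positive model with a weak sensor

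The hidden state consists of a fixed random label and a clock. The observations are nearly fair coins. To first order, the reward of a schedule is then a linear function of those coins, with coefficients that can be partly prescribed.

### 4.1 Construction

The construction takes the following rational data:

- an integer $T\ge2$ and a *profile* $a(0),\dots,a(T)$;
- *hinges* $(t_g,s_g,w_g)$ for $g=1,\dots,G$, with $t_g,s_g\in\{0,\dots,T\}$ and $w_g\in[0,1]$;
- numbers $H(0)\ge\dots\ge H(T)\ge m$, where $m=4G+1$;
- positive scales $\gamma,\sigma,\delta$.

Put $\rho=1-\gamma$. Let $\Lambda\ge2$ be an upper bound on $T,L,m,H(0)$ and $\max_t|a(t)|$. The scales must satisfy

$$\gamma\le\frac1{8Tm^2},\qquad \sigma\le\gamma\Lambda^{-C},\qquad \delta\le\sigma\Lambda^{-C},\tag{1}$$

where $C$ is a sufficiently large absolute integer constant. The notation $O^*(x)$ means a quantity of absolute value at most $\Lambda^cx$, for an absolute constant $c$ that does not depend on $C$.

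For $0\le t<T$, let

$$b(t)=\frac{(m+1)\,\sigma\,(a(t)-a(t+1))}{\gamma\rho^t}.$$

By summing positive and negative increments separately, write $b=b^+-b^-$ with $b^\pm$ nonnegative and nondecreasing. Since $\rho^T\ge7/8$, we have $b^\pm=O^*(\sigma/\gamma)$, and so $b^\pm\le1/3$. Set $b^-(T)=b^-(T-1)$.

The states are the pairs $(j,t)$ with $0\le j\le m$ and $0\le t\le T$, so $S=(m+1)(T+1)$. The chain starts at $(j,0)$ with $j$ uniform. It moves from $(j,t)$ to $(j,\min\{t+1,T\})$.

Hinge $g$ is assigned the labels $4g-3,\dots,4g$, with signs $\chi_j=+1,-1,-1,+1$. For these labels define

$$q(j,t)=j+\tfrac13\chi_jw_g\mathbf 1\{t\ge t_g\},\qquad h(j,t)=j-\tfrac m2+\tfrac13\chi_j\mathbf 1\{t\ge s_g\}.$$

For the two remaining labels put $\chi_0=+1$, $\chi_m=-1$, and

$$q(m,t)=m-b^-(t),\qquad h(m,t)=H(t),\qquad h(0,t)=-H(t),$$

$$q(0,t)=-\tfrac{m(m+1)}2+b^+(t)\quad(t<T),\qquad q(0,T)=\tfrac12 .$$

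Finally, set

$$r=\gamma(I-\rho P)^{-1}q,\qquad B(x,y)=\tfrac12\bigl(1+\delta h(x)y\bigr),\quad y\in\{+1,-1\}.$$

**Proposition 1.** *The states can be ordered so that $P$ is tridiagonal and (A1)–(A3) hold. Moreover, $1/4\le r\le m$.*

Dividing $r$ by $m$ therefore gives an instance in $\mathcal T$. This division is made at the end of each reduction.

### 4.2 First order expansion of the reward

Write $\langle\cdot\rangle$ for the average over $j\in\{0,\dots,m\}$. Put

$$r_*=\langle r(j,0)\rangle-\sigma a(0)\ge\tfrac18,\qquad \eta=\frac4{9(m+1)},$$

$$K(t,s)=\kappa_0+\kappa_1H(s)+\eta\sum_gw_g\mathbf 1\{t\ge t_g\}\mathbf 1\{s\ge s_g\},\tag{2}$$

where

$$\kappa_0=\frac1{m+1}\sum_{j=1}^{m-1}j\Bigl(j-\frac m2\Bigr)\in[0,m^2],\qquad \kappa_1=\frac m2+\frac m{m+1}\in[1,m].$$

The *base value* of a schedule is

$$A(z)=\sum_lc_{f_l}\bigl(r_*+\sigma a(\min\{\tau_l,T\})\bigr).$$

Let $\mathbb E_0$ denote expectation when $Y_1,Y_2,\dots$ are independent uniform signs.

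**Proposition 2.** *Suppose the prices lie in $[1,1+\Lambda\sigma]$. Let $\mathcal Z$ be a nonempty set of schedules, each with exactly $L$ ads, all started before time $T$. Suppose that for some number $A_*$,*

$$A(z)=A_*+\gamma\delta\,\alpha(z)\ \text{ with }|\alpha(z)|\le\Lambda\quad(z\in\mathcal Z),\qquad A(z)\le A_*-\frac\sigma2\quad(z\notin\mathcal Z).\tag{3}$$

*For $z\in\mathcal Z$ define*

$$\Phi(z,Y)=\alpha(z)-\sum_{l=1}^L\sum_{t<\tau_l}\rho^t\sum_{s=1}^TK(t,s)Y_s .\tag{4}$$

*Call a policy regular if its schedule always lies in $\mathcal Z$. Then:*

- *A. Every regular policy satisfies $|J_\mu-A_*-\gamma\delta\,\mathbb E_0\Phi|\le\Lambda^C\delta\sigma$.*
- *B. For every policy $\mu$ there is a regular policy $\mu'$, with schedule $z'$, such that*
$$J_\mu\le A_*+\gamma\delta\,\mathbb E_0\Phi(z',Y)+\Lambda^C\delta\sigma .$$
*If $\mu$ is a timetable, so is $\mu'$. If the action of $\mu$ at time $0$ agrees with some schedule in $\mathcal Z$, then $\mu'$ takes that action too.*

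Both propositions are proved in Appendix A.

## 5 Conclusion

Assumptions (A1)–(A3) determine the shape of the optimal multiple stopping policy, but computing that policy exactly remains PSPACE-hard (Theorem 1). With two ad lengths and polynomially many ads, the hardness persists at inverse polynomial accuracy (Theorem 2).

Both reductions use many hidden states and a very weak sensor. They are worst case results, and they do not imply that small fitted models are difficult. They show that, unless PSPACE $=$ BPP, a polynomial-time guarantee at these accuracies needs an assumption beyond (A1)–(A3).

## Appendix A Proof of Propositions

### A.1 Proof of Proposition 1

List the labels in the order $m,m-1,\dots,0$. Within label $j$, list the clock values in increasing order if $\chi_j=-1$, and in decreasing order if $\chi_j=+1$.

Both $q$ and $h$ are nonincreasing along this list. Within a label this follows from the definitions. Between labels, use $|q(j,t)-j|\le1/3$ for $j\ge1$ and $q(0,t)\le1/2$. For $h$, use $|h(j,t)-j+m/2|\le1/3$ for $0<j<m$, together with $H\ge m$.

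Since $(I-\rho P)r=\gamma q$, (A3) holds. With the columns ordered as $+1,-1$, the minor of $B$ on rows $i<i'$ is $B(i,+1)-B(i',+1)\ge0$. So (A2) holds.

Each state stays where it is or moves to a neighbor in the list, so $P$ is tridiagonal. In a nonnegative tridiagonal matrix, the only $2\times2$ minors that can be negative are

$$P(i,i)P(i+1,i+1)-P(i,i+1)P(i+1,i).\tag{5}$$

No two states move to each other, so the subtracted product is zero. So (A1) holds.

The number $r(j,t)$ is a weighted average of values $q(j,\cdot)\in[-m^2,m]$. It puts weight at least $1-\gamma T$ on $q(j,T)\ge1/2$. By (1), it lies in $[1/4,m]$. ∎

### A.2 Proof of Proposition 2

**Three identities.** The equation $(I-\rho P)r=\gamma q$ telescopes to

$$\rho^\tau r(j,\tau)=r(j,0)-\gamma\sum_{t<\tau}\rho^tq(j,t),\qquad 0\le\tau\le T.\tag{6}$$

On the four labels of a hinge, $\sum\chi_j=\sum j\chi_j=0$. Hence $\langle q(j,t)\rangle=b(t)/(m+1)$ for $t<T$, and (6) gives

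$$\langle\rho^\tau r(j,\tau)\rangle=r_*+\sigma a(\tau),\qquad0\le\tau\le T.\tag{7}$$

The same two cancellations give, for $t<T$ and $s\le T$,

$$\langle q(j,t)h(j,s)\rangle=K(t,s)-\frac{(b^+(t)+b^-(t))H(s)}{m+1}=K(t,s)+O^*(\sigma/\gamma).\tag{8}$$

Given the label $j$, the first $t$ observations have density

$$\mathcal L_j(t)=\prod_{s=1}^t\bigl(1+\delta h(j,\min\{s,T\})Y_s\bigr)$$

with respect to uniform signs. Fix a policy with schedule $z$, and let $E=\{z\in\mathcal Z\}$. This event is determined by $Y_1,\dots,Y_T$.

**Reward on $E$.** The contribution of $E$ to $J_\mu$ is the $\mathbb E_0$-expectation of $\mathbf 1_E$ times

$$\Bigl\langle\mathcal L_j(T)\sum_lc_{f_l}\rho^{\tau_l}r(j,\tau_l)\Bigr\rangle .$$

Expand $\mathcal L_j(T)=1+\delta\sum_sh(j,s)Y_s+O^*(\delta^2)$. By (7), the term of order zero is $A(z)$. In the term of order $\delta$, replace the prices by $1$, at a cost of $O^*(\delta\sigma)$, and apply (6) and (8). The displayed quantity becomes

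$$A_*+\delta\,\Xi(Y)+\gamma\delta\,\Phi(z,Y)+O^*(\delta\sigma),\tag{9}$$

where

$$\Xi(Y)=L\sum_{s=1}^T\langle r(j,0)h(j,s)\rangle Y_s .$$

The variable $\Xi$ does not depend on the schedule, and $\mathbb E_0\Xi=0$. This proves A.

**Reward off $E$.** Define $\mu'$ to follow $\mu$ as long as the actions taken agree with some schedule in $\mathcal Z$. When the next action of $\mu$ would destroy this property, $\mu'$ instead completes a fixed schedule in $\mathcal Z$ that agrees with the earlier actions. Then $\mu'$ is regular, it has the two stated properties, and $z'=z$ on $E$.

The event that $E$ fails and that the $l$-th ad has time $t$ and format $f$ is determined by the first $\max\{t,T\}$ observations. By (1), $\rho(1+\delta H(0))\le1$. Therefore

$$\rho^t\mathcal L_j(\max\{t,T\})\le(1+\delta H(0))^T\rho^{\min\{t,T\}} .$$

Since $r>0$, (7) now bounds the contribution of $E^c$ to $J_\mu$ by

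$$\mathbb E_0\bigl[\mathbf 1_{E^c}(1+\delta H(0))^TA(z)\bigr]\le\mathbb E_0\bigl[\mathbf 1_{E^c}\bigl(A_*-\sigma/2+O^*(\delta)\bigr)\bigr].$$

Both $\delta\Xi$ and $\gamma\delta\Phi$ are $O^*(\delta)$, and $\delta\le\sigma\Lambda^{-C}$. So the right side is at most

$$\mathbb E_0\bigl[\mathbf 1_{E^c}\bigl(A_*+\delta\Xi+\gamma\delta\Phi(z',Y)\bigr)\bigr].$$

Adding the contribution (9) proves B. ∎

## Appendix B Proof of Theorem 1

Truncating the problem at time $N$ changes each reward by at most $L\rho^N$, so a polynomial $N$ suffices to decide the promise problem. A depth first evaluation of the dynamic program, using unnormalized beliefs, takes polynomial space. This proves membership in PSPACE.

For hardness we reduce from the truth of quantified Boolean formulas [18], in two steps.

### B.1 Stopping with affine rewards

Let $\xi_1,\xi_2,\dots$ be independent uniform signs. In this subsection, $\mathbb E_k$ denotes conditioning on the first $k$ of them.

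**Lemma 1.** *From a quantified Boolean formula one can compute, in polynomial time, a rational $\nu\in(0,1]$ and affine functions $\ell_k(\xi_1,\dots,\xi_k)$ for $0\le k<n$, where $n\ge2$, with the following property. Define*

$$u_n=0,\qquad u_k=(\ell_k+\mathbb E_ku_{k+1})^+ .$$

*Then $\ell_0+\mathbb Eu_1$ equals $\nu$ if the formula is true, and $-\nu$ otherwise.*

*Proof.* We construct affine stopping rewards $g_k(\xi_1,\dots,\xi_k)$, with values $V_n=g_n$ and $V_k=\max\{g_k,\mathbb E_kV_{k+1}\}$, such that $\mathbb EV_1-g_0=\pm\nu$. The lemma then follows with $u_k=V_k-g_k$ and $\ell_k=\mathbb E_kg_{k+1}-g_k$. We identify signs with bits. Rewards that are not specified are $0$.

Let the formula be $\mathsf Q_1x_1\cdots\mathsf Q_dx_d\,\varphi$, where $\varphi$ is computed by a circuit with $p\ge1$ gates of fan-in at most two. Let $F_i(x_1,\dots,x_i)$ be the truth value after the first $i$ variables have been fixed.

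For $i=1,\dots,d$, reveal three bits $y_i^0,y_i^1,x_i$, in that order. Define the *claims* $e_0=1$ and $e_i=y_i^{x_i}$. Then reveal one bit for each gate. Consider the following tests:

- For $i\le d$, test $i$ requires $e_{i-1}=y_i^0\wedge y_i^1$ if $\mathsf Q_i=\forall$, and $e_{i-1}=y_i^0\vee y_i^1$ if $\mathsf Q_i=\exists$.
- Each gate bit must be consistent with its inputs.
- The output gate bit must equal $e_d$.

Each test involves at most five bits. Add tests that always pass until their number $N$ is a power of two. Then reveal $\log_2N$ further bits, which select one test.

The event that the selected test passes is a disjunction of at most $32N$ conjunctions of literals. For each conjunction, offer the affine reward

$$1-(\text{number of its false literals})$$

at a separate step. End with reward $0$. The coins revealed during these steps are ignored. The value of this final phase is the indicator that the selected test passes.

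Just before the selecting bits are revealed, offer $1-1/N$. The value there is

$$1-\frac1N+\frac1N\mathbf 1\{\text{all tests pass}\}.$$

Exactly one assignment to the gate bits is consistent. So for $i=d$, the value just after $x_i$ is revealed has the form

$$v_i+\nu_i\,\mathbf 1\{\text{tests }1,\dots,i\text{ pass and }e_i=F_i\},\tag{10}$$

with $v_d=1-1/N$ and $\nu_d=2^{-p}/N$.

Assume (10) for some $i\ge1$. Just before $x_i$ is revealed, offer $v_i+\nu_i/2$. Continuing is strictly better exactly when tests $1,\dots,i$ pass and both $y_i^0$ and $y_i^1$ are the correct values of $F_i$. In that case it is better by $\nu_i/2$.

Exactly one of the four pairs $(y_i^0,y_i^1)$ is correct, and that pair passes test $i$ if and only if $e_{i-1}=F_{i-1}$. Averaging over the pair gives (10) for $i-1$, with

$$v_{i-1}=v_i+\nu_i/2,\qquad \nu_{i-1}=\nu_i/8 .$$

Thus $\mathbb EV_1=v_0+\nu_0F_0$. Take $g_0=v_0+\nu_0/2$ and $\nu=\nu_0/2$. ∎

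### B.2 Embedding in the totally positive model

Put $T=4n+L$. Let $\mathcal Z$ consist of the schedules with one stop at a time $\tau\in\{0,4,\dots,4n\}$ and the other $L-1$ stops at times $4n+1,\dots,T-1$. For such a schedule put

$$\alpha(z)=\sum_{k<\tau/4}\alpha_k ,$$

where the constants $\alpha_k$ are chosen below.

For each pair $1\le i\le k<n$, use two hinges: $(4k,4i,w^+_{k,i})$ and $(4k,4i-2,w^-_{k,i})$. Their weights are also chosen below. Their number already fixes $m$ and $\eta$. Set

$$\gamma=\frac1{8Tm^2},\qquad W=300m^2T .$$

Call $(Y_{4i-3},\dots,Y_{4i})$ the $i$-th *quadruple*. At its four times, let $H$ take the values

$$W^{n+1-i}\,(13,12,11,10),\qquad i=1,\dots,n.$$

Extend $H$ constantly before time $1$ and after time $4n$. Then $H$ is nonincreasing and at least $m$.

**The first order problem.** Consider a regular policy. Its fixed stops contribute mean zero to (4). The event $\{\tau>4k\}$ is independent of $Y_s$ for $s>4k$ under $\mathbb E_0$. Also, each $t_g$ is a multiple of four. Hence

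$$\mathbb E_0\Phi=\mathbb E_0\sum_{k<\tau/4}d_k,\qquad d_k=\alpha_k-\omega_k(\kappa_1M_k+Z_k),$$

where $\omega_k=\sum_{t=4k}^{4k+3}\rho^t\in[3,4]$ and

$$M_k=\sum_{s=1}^{4k}H(s)Y_s,\qquad Z_k=\kappa_0\sum_{s=1}^{4k}Y_s+\eta\sum_{g:\,t_g\le4k}w_g\sum_{s=s_g}^{4k}Y_s .$$

Note that $|Z_k|\le2m^2T$. Write $d_k=\alpha_k+\sum_{i\le k}d_{k,i}$, where $d_{k,i}$ is linear in quadruple $i$. Then

$$|d_{k,i}|\le4\bigl(46mW^{n+1-i}+8m^2\bigr)\le216m^2W^{n+1-i}.\tag{11}$$

Let $\mathcal F_k$ be generated by the first $k$ quadruples. The values of the first order problem satisfy

$$U_n=0,\qquad U_k=\bigl(d_k+\mathbb E_0[U_{k+1}\mid\mathcal F_k]\bigr)^+ .$$

**Balanced quadruples.** Call a quadruple *balanced* if its inner product with $(13,12,11,10)$ is zero. The balanced quadruples are exactly $\pm(1,-1,-1,1)$. Seven of the other fourteen have a negative inner product; call these *negative*.

For a balanced quadruple $i$, put $\xi_i=Y_{4i}$. It contributes zero to $M_k$ and to every unweighted sum that contains all four of its entries. Its suffixes starting at times $4i$ and $4i-2$ have sums $\xi_i$ and $-\xi_i$. So on a balanced quadruple,

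$$d_{k,i}=\lambda_{k,i}\xi_i,\qquad \lambda_{k,i}=-\omega_k\eta\sum_{k'=i}^k\bigl(w^+_{k',i}-w^-_{k',i}\bigr).\tag{12}$$

Every array with $|\lambda_{k,i}|\le\eta$ can be realized by weights in $[0,1]$. Indeed, the required partial sums in (12) have absolute value at most $1/3$, so their increments have absolute value at most $2/3$.

**Choice of the weights and constants.** Write $\ell_k=\ell_{k,0}+\sum_{i=1}^k\ell_{k,i}\xi_i$, and put

$$\theta=\frac{\eta\,16^{-n}}{1+\max_{k,i}|\ell_{k,i}|}.$$

In what follows, sums over $j>k$ end at $n-1$. Define, backwards in $k$,

$$\lambda_{k,i}=\theta8^k\ell_{k,i}-\frac7{16}\sum_{j>k}\lambda_{j,i}.\tag{13}$$

Induction gives $|\lambda_{k,i}|\le\eta2^{-1-k}$. Choose the weights to realize this array, which fixes all the functions $d_{k,i}$. Next define, backwards in $k$,

$$\alpha_k=\theta8^k\ell_{k,0}-\sum_{j>k}\Bigl(\frac7{16}\alpha_j+\mathbb E_0\bigl[\mathbf 1\{\text{quadruple }k+1\text{ is negative}\}\,d_{j,k+1}\bigr]\Bigr).\tag{14}$$

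These constants satisfy

$$|\alpha_k|\le250\,nm^2W^{n-k}.\tag{15}$$

To see this by backward induction, note that the hypothesis gives $\sum_{j>k}|\alpha_j|\le W^{n-k}$. Then (11) gives $|\alpha_k|\le(2+216nm^2)W^{n-k}$.

**Unbalanced histories.** Suppose quadruple $i$ is the first unbalanced one. Then $|M_i|\ge W^{n+1-i}$. All later quadruples together change $M$ by at most $46W^{n+1-i}/(W-1)$. So for $i\le k<n$, the number $M_k$ has the sign of $M_i$, and

$$\omega_k\kappa_1|M_k|\ge\tfrac32W^{n+1-i}>(250nm^2+8m^2T)W^{n-i}\ge|\alpha_k|+\omega_k|Z_k| .$$

Thus every remaining $d_k$ has the sign opposite to $M_i$. It follows that

$$U_i=0\ \text{ if }M_i>0,\qquad U_i=\mathbb E_0\Bigl[\sum_{j=i}^{n-1}d_j\,\Big|\,\mathcal F_i\Bigr]\ \text{ if }M_i<0.\tag{16}$$

**Balanced histories.** Suppose the first $k$ quadruples are balanced. By (16), the unbalanced values of quadruple $k+1$ contribute the following amount to $\mathbb E_0[U_{k+1}\mid\mathcal F_k]$:

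$$\sum_{j>k}\Bigl(\frac7{16}\alpha_j+\frac7{16}\sum_{i\le k}\lambda_{j,i}\xi_i+\mathbb E_0\bigl[\mathbf 1\{\text{quadruple }k+1\text{ is negative}\}\,d_{j,k+1}\bigr]\Bigr).$$

Quadruples after the $(k+1)$-th do not appear because their contributions have mean zero. By (13) and (14), this amount plus $d_k$ equals $\theta8^k\ell_k$.

The two balanced values of quadruple $k+1$ have total probability $1/8$. Backward induction therefore gives $U_k=\theta8^ku_k$ on balanced histories, and

$$d_0+\mathbb E_0U_1=\theta(\ell_0+\mathbb Eu_1)=\pm\theta\nu .\tag{17}$$

The left side is the maximum of $\mathbb E_0\Phi$ over regular policies that continue at time $0$. Stopping at time $0$ gives $\mathbb E_0\Phi=0$.

**Choice of the scales and profile.** Let $\Lambda$ be an integer of polynomial bit length that bounds $T$, $m$, $H(0)$ and $\sum_k|\alpha_k|$. Set

$$\sigma=\frac{\gamma\theta\nu}{4\Lambda^C},\qquad\delta=\sigma\Lambda^{-C}.$$

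Define the profile by

- $a(4k)=(\gamma\delta/\sigma)\sum_{i<k}\alpha_i$ for $0\le k\le n$;
- $a(t)=1$ for $4n<t<T$;
- $a(t)=-1$ at all other times, including $T$.

Then $|a|\le1$ and (1) holds. Condition (3) holds with $A_*=Lr_*+(L-1)\sigma$. Indeed, a schedule with $L$ stops outside $\mathcal Z$ has base value at most $A_*-\sigma+O^*(\gamma\delta)$. A schedule with fewer stops has base value at most $A_*-r_*+O^*(\sigma)$.

By Proposition 2 and (17), $Q_{\rm cont}-Q_{\rm stop}$ is within $\gamma\delta\theta\nu/2$ of $\pm\gamma\delta\theta\nu$. The sign is positive exactly when the formula is true.

Divide the rewards by $m$ and take $\varepsilon=\gamma\delta\theta\nu/(2m)$. All numbers have polynomial bit length, and $1/(1-\rho)=8Tm^2\le8S^2$. The belief $\pi_0$ lies in $\mathcal S^L$ exactly when the formula is false. Since PSPACE is closed under complement, the theorem follows. ∎

## Appendix C Proof of Theorem 2

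### C.1 A game on a layered graph

A *route game* has vertex layers $\mathcal V_0,\dots,\mathcal V_n$, where $\mathcal V_0$ and $\mathcal V_n$ are singletons. The edges of stage $i$ lead from $\mathcal V_{i-1}$ to $\mathcal V_i$. Parallel edges are allowed, and every vertex outside $\mathcal V_n$ has an outgoing edge. Stage $i$ has an index $s(i)\in\{1,\dots,i\}$. Each edge $e$ has numbers $\alpha_e\in[-1,1]$ and $\beta_e\in\{-1,0,1\}$.

At stage $i$, an independent uniform sign $\xi_i$ is revealed. The player then follows an edge $e$ out of the current vertex and receives $\alpha_e+\beta_e\xi_{s(i)}$.

**Lemma 2.** *From a quantified Boolean formula one can construct, in polynomial time, a route game whose value is $1$ if the formula is true and $1/2$ otherwise. In both cases, the largest sum of the $\alpha_e$ along a path from $\mathcal V_0$ to $\mathcal V_n$ is $1/2$.*

*Proof.* We use Shen's version [16] of the protocol of [14,15].

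Assume the formula is $\mathsf Q_1x_1\cdots\mathsf Q_dx_d\,\varphi$, where $\varphi$ is in conjunctive normal form and each variable occurs at most three times. To arrange this, replace the occurrences of each variable by new innermost existential variables, and join these copies and the original variable by a cycle of implications.

Over a field $\mathbb F$, represent $\varphi$ by the polynomial

$$\hat\varphi=\prod_{\text{clauses}}\Bigl(1-\prod_{\text{literals }y}(1-y)\Bigr).$$

Define operators on polynomials by

$$\forall_xp=p|_{x=0}\,p|_{x=1},\qquad\exists_xp=1-(1-p|_{x=0})(1-p|_{x=1}),$$

$$\mathsf R_xp=(1-x)\,p|_{x=0}+x\,p|_{x=1}.$$

The expression

$$\mathsf Q_1\mathsf R_{x_1}\,\mathsf Q_2\mathsf R_{x_1}\mathsf R_{x_2}\cdots\mathsf Q_d\mathsf R_{x_1}\cdots\mathsf R_{x_d}\,\hat\varphi$$

equals the truth value of the formula. Every intermediate polynomial has degree at most three in each variable. Let $n_0$ be the number of operators. Choose $|\mathbb F|$ to be a power of two between $12n_0$ and $24n_0$.

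The verifier begins with the claim that the expression equals $1$ and removes operators from the left. For an operator on $x$, it proceeds as follows:

1. The player names a univariate polynomial $p$ of degree at most three.
2. The verifier checks that the operator applied to $p$ gives the claimed value. For $\mathsf R_x$, this uses the current value of $x$.
3. The verifier gives $x$ a fresh uniform value $u\in\mathbb F$. The new claim is $p(u)$.

At the end it compares the claim with $\hat\varphi$ at the current assignment. It accepts if every check succeeded.

If the formula is true, the correct polynomials lead to acceptance with certainty. If a claim is false, any $p$ that passes the check differs from the correct polynomial, and the two agree at no more than three points. So a false formula is accepted with probability at most $3n_0/|\mathbb F|\le1/4$.

The verifier need not store the assignment. The current value of each variable is a block of coins whose positions are known in advance, and that block can be read again whenever it is needed. The verifier then stores only a constant number of field elements and a failure flag. It has polynomially many configurations and a fixed order of operations.

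Take these configurations as the vertices, with the following stages:

- Naming a polynomial is a choice among edges with $\alpha=\beta=0$.
- Drawing a field element takes $\log_2|\mathbb F|$ stages with no choice and no payoff. The signs revealed at these stages form the element.
- Reading a coin is a choice between two edges with $\alpha=-1$ and $\beta=\pm1$. The verifier proceeds as if the coin were $\beta$. The payoff is $0$ if this is correct and $-2$ otherwise.
- The last edge has $\beta=0$. It has $\alpha=1$ from an accepting configuration and $\alpha=0$ otherwise.

The total payoff is at most the indicator that all readings are correct and the verifier accepts. So the value is $1$ for a true formula and at most $1/4$ for a false one. Every path contains a reading, and therefore has $\sum\alpha_e\le0$.

Finally, add a separate path from the source to the sink, with $\beta=0$ throughout and total payoff $1/2$. ∎

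### C.2 Representing paths by schedules

Let $N$ bound the number of vertices in a layer and the number of edges in a stage. Number the vertices of each layer from $0$, and the edges of each stage from $1$. Put

$$\Delta=N+1,\qquad R=100N\Delta,\qquad L=n(3R+1)+1,$$

$$Z_i=(i-1)\Bigl(\frac{3R}2+1\Bigr)\Delta,\qquad D=Z_{n+1}+2N\Delta .$$

The *short* format has length $D$ and the *long* format has length $D+\Delta$. Let $T=(L+1)D$.

For $1\le l\le L$, *round* $l$ consists of the times $lD+x$ with $0\le x<D$. We call $x$ the *offset*. Certain times are designated as *slots*.

Stage $i$ of the game occupies $3R+1$ consecutive rounds: one vertex round, followed by three *segments* of $R$ rounds each. In the vertex round, each $v\in\mathcal V_{i-1}$ has a slot at offset $Z_i+2\Delta v$. Round $L$ has one slot, for the sink, at offset $Z_{n+1}$.

An edge $e$ from $v$ to $v'$ has one slot in each of the $3R$ segment rounds. Its first slot, the *entry*, has offset $Z_i+2\Delta v+e$. From one of its slots to the next, the offset increases by $0$ or by $\Delta$. The increase is $0$ between segments and at the first step within each segment. The numbers of increases by $\Delta$ in the three segments are

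$$k_1=\frac R2+2(v'-v),\qquad k_2=k_3=\frac R2 .$$

The last slot, the *exit*, therefore has offset $Z_{i+1}-\Delta+2\Delta v'+e$. All slots of $e$ have offsets congruent to $e$ modulo $\Delta$, so different edges have different slots. All offsets lie in $[0,D)$.

**Lemma 3.** *Let $(\psi_1,\psi_2,\psi_3)=(1,-2,1)$. The increases can be placed so that the following holds. The sum of the offsets of $e$ in segment $p$, including the offset of the slot of $v$ when $p=1$, equals $\Delta\beta_e\psi_p$ plus a number that depends only on $i$ and $p$.*

*Proof.* In segment $p$, the edge starts at offset $Z_i+(p-1)R\Delta/2+o_p$, where $o_1=2\Delta v+e$ and $o_2=o_3=2\Delta v'+e$. The sum of its offsets in that segment is $R$ times this starting offset, plus $\Delta I_p$. Here $I_p$ is the sum, over the increases, of the number of later slots in the segment.

We may choose $I_p$ to be any sum of $k_p$ distinct elements of $\{1,\dots,R-2\}$. Such sums take every integer value between

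$$\frac{k_p(k_p+1)}2\qquad\text{and}\qquad\frac{k_p(2R-3-k_p)}2 ,$$

as one sees by raising one element at a time. Since $0.49R\le k_p\le0.51R$ and $R\ge200$, this range contains $[0.14R^2,0.36R^2]$. Choose

$$I_p=\frac{R^2}4+\beta_e\psi_p-\frac R\Delta\,o_p-2v\,\mathbf 1\{p=1\}.$$

This is an integer. It is within $0.02R^2$ of $R^2/4$, because $o_p<2N\Delta$. It gives the stated sum. ∎

Each path from the source to the sink now defines a schedule, which uses the slots of the path's vertices and edges. An ad is long if the next offset is larger by exactly $\Delta$, or if it is the last ad. All other ads are short. Let $\mathcal Z$ be the set of these schedules.

### C.3 Choice of the model

Let $u_i$ be the first time in the vertex round of stage $i$, and put $\xi_i=Y_{u_i}$. Let $t_i'$ and $t_i''$ be the first times in the second and third segments of that stage. For each stage use the two hinges

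$$(t_i',\,u_{s(i)},\,1),\qquad(t_i'',\,u_{s(i)}+1,\,1).$$

Take $H\equiv m$, $\sigma=\gamma^2$ and $\delta=\gamma^3$.

Define an integer profile $a_0$ as follows. It equals $e$ at the entry of edge $e$, and $\Delta-e$ at its exit. It equals $0$ at all other slots, and $-4\Delta L$ at every time that is not a slot, including $T$. Obtain $a$ from $a_0$ by adding $(\gamma\delta/\sigma)\eta\Delta\alpha_e$ at the entry of each edge $e$. The prices are

$$c_1=1,\qquad c_2=1+\frac{\sigma\Delta}{r_*}.$$

We can take $\Lambda=8\Delta L+T+m$, which is polynomial in $S$ and does not depend on $\gamma$. Below, $\gamma$ is a sufficiently large fixed negative power of $\Lambda$. In particular, (1) holds.

### C.4 Only paths are competitive

We verify (3). Define the integer *score* of a schedule by

$$\Delta\cdot\#\{\text{long ads}\}+\sum_la_0(\min\{\tau_l,T\}).$$

For a schedule with $L$ ads,

$$A(z)=Lr_*+\sigma\cdot\text{score}+O^*(\sigma^2+\gamma\delta).\tag{18}$$

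If some ad is not at a slot, the score is at most $2\Delta L-4\Delta L<0$.

Suppose instead that all $L$ ads are at slots. Start times are at least $D$ apart, so there is one ad in each round. Let $i_l\ge0$ be the idle time between the end of ad $l$ and the start of ad $l+1$. Between these ads, the offset increases by $\Delta\mathbf 1\{\text{ad }l\text{ is long}\}+i_l$. The first offset is $0$ and the last is $Z_{n+1}$. Hence

$$\text{score}=Z_{n+1}+\Delta\mathbf 1\{\text{ad }L\text{ is long}\}+\sum_la_0(\tau_l)-\sum_{l<L}i_l .$$

There are three kinds of transition between consecutive rounds.

1. From vertex $\tilde v$ to the entry of an edge $e$ with tail $v$, the offset increases by $2\Delta(v-\tilde v)+e$. So $i_l\equiv e\pmod\Delta$, and $i_l\ge e$. Equality holds only if $\tilde v=v$ and the ad is short.
2. From a slot of edge $e$ to a slot of edge $e'$, we have $i_l\equiv e'-e\pmod\Delta$. So $i_l=0$ only if $e'=e$ and the format is the prescribed one.
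3. From the exit of an edge $e$ with head $v'$ to vertex $\tilde v$, the offset increases by $2\Delta(\tilde v-v')+\Delta-e$. So $i_l\ge\Delta-e$. Equality holds only if $\tilde v=v'$ and the ad is short.

The lower bounds in cases 1 and 3 are exactly the values of $a_0$ at that entry and that exit. Thus the score is at most $Z_{n+1}+\Delta$, with equality exactly on $\mathcal Z$.

Put $A_*=Lr_*+\sigma(Z_{n+1}+\Delta)$. By (18), every schedule with $L$ ads outside $\mathcal Z$ has $A(z)\le A_*-\sigma/2$. The same bound holds for schedules with fewer ads, which lose at least $r_*-O^*(\sigma)$.

On $\mathcal Z$, the ads at entries and exits are short, and $a$ vanishes at all other slots. So for the path $e_1,\dots,e_n$ we have, exactly,

$$A(z)=A_*+\gamma\delta\,\alpha(z),\qquad\alpha(z)=\eta\Delta\sum_i\alpha_{e_i}.$$

This proves (3).

### C.5 The first order problem is the route game

Replacing $\rho^t$ by $1$ in (4) changes $\Phi$ by $O^*(\gamma)$. By (2),

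$$\Phi=\alpha(z)-(\kappa_0+\kappa_1m)\Bigl(\sum_l\tau_l\Bigr)\sum_{s=1}^TY_s-\eta\sum_g\Bigl(\sum_l(\tau_l-t_g)^+\Bigr)\sum_{s=s_g}^TY_s+O^*(\gamma).$$

Since $\psi_1+\psi_2+\psi_3=0$, Lemma 3 shows that the sum of the start times within each stage does not depend on the path. Hence $\sum_l\tau_l$ is constant on $\mathcal Z$. The same lemma gives

$$\sum_l(\tau_l-t_i')^+=\text{const}-\Delta\beta_{e_i},\qquad\sum_l(\tau_l-t_i'')^+=\text{const}+\Delta\beta_{e_i}.$$

The observation sums of the two hinges of stage $i$ differ by the single term $Y_{u_{s(i)}}=\xi_{s(i)}$. Therefore

$$\Phi=\Xi'(Y)+\eta\Delta\sum_{i=1}^n\bigl(\alpha_{e_i}+\beta_{e_i}\xi_{s(i)}\bigr)+O^*(\gamma),\tag{19}$$

where $\Xi'$ does not depend on the path and $\mathbb E_0\Xi'=0$.

The sign $\xi_i$ is observed no later than any slot of stage $i$. So every strategy in the game defines a regular policy. Conversely, a regular policy has chosen $e_i$ before time $u_{i+1}$. Under $\mathbb E_0$, the observations other than the $\xi_i$ are independent of the $\xi_i$. Conditioning on those other observations turns the policy into a strategy in the game. Regular timetables correspond to fixed paths.

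Let $\mathrm{val}$ be the value of the game. Proposition 2, Lemma 2 and (19) give

$$J^*=A_*+\gamma^4\bigl(\eta\Delta\cdot\mathrm{val}+O^*(\gamma)\bigr),\qquad J^\circ=A_*+\gamma^4\Bigl(\frac{\eta\Delta}2+O^*(\gamma)\Bigr).$$

Here $C$ has been fixed and is absorbed into the $O^*$ terms. Divide the rewards by $m$ and put

$$J_0=\frac1m\Bigl(A_*+\frac{\gamma^4\eta\Delta}2\Bigr),\qquad\varepsilon=\frac{\gamma^4\eta\Delta}{4m}.$$

Choose the negative power $\gamma$ of $\Lambda$ so that both $O^*(\gamma)$ terms are at most $\eta\Delta S^{-k}/4$ in absolute value. Statements A, B and C follow from Lemma 2. The quantities $L$, $D_2$, $1/\gamma$ and $1/\varepsilon$ are polynomial in $S$, and the construction takes polynomial time. ∎

## Appendix D Proofs of Corollary 1 and Remark 1

**Corollary 1A.** Use the instances of Appendix B with $L=1$. If the formula is false, no policy earns more than $r'\pi_0$. If it is true, an optimal policy earns at least $r'\pi_0+\varepsilon$. After truncation at a polynomial horizon $N$, it still earns more than $r'\pi_0$.

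Guess a circuit for the first $N$ actions. Its truncated reward is a sum, over observation strings, of nonnegative rationals that are computable in polynomial time and have a common denominator of polynomial bit length. A PP oracle can compare this sum with $r'\pi_0$. Hence $\mathrm{PSPACE}\subseteq\mathrm{NP}^{\mathrm{PP}}$. The reverse inclusion always holds. ∎

**Corollary 1B.** Use Theorem 2 with $k=1$; its instances have $S\ge8$. If the formula is true, an $\varepsilon/4$-optimal policy earns at least $J_0+3\varepsilon/4$. If it is false, every policy earns at most $J_0+\varepsilon/8$.

Total rewards lie in $[0,2L]$ and the effective horizon is polynomial. So polynomially many truncated simulations estimate the reward of a given circuit within $\varepsilon/8$, with high probability. Infeasible actions are treated as "continue". The circuit is therefore an MA certificate for the formula. If an algorithm supplies the actions, no certificate is needed, and the formula is decided in BPP. ∎

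**Remark 1.** In the matrix $P$ of Section 4, replace each zero diagonal entry by $\zeta$, and each zero entry adjacent to the diagonal by $\zeta^3$. Subtract the added mass from the unit entry of the same row. For small $\zeta$, the resulting matrix $P_\zeta$ is irreducible and tridiagonal. Its minors (5) are at least $\zeta^2-\zeta^3$, so it is TP2.

Define the reward by $r_\zeta=\gamma(I-\rho P_\zeta)^{-1}q$, which preserves (A3) and the bound $r_\zeta\le m$. The two chains can be coupled so that they separate with probability at most $3\zeta$ per step. So the reward vector, and the reward of every policy, change by $O(Lm^2\zeta/\gamma)$. Positivity of the rewards and all the gaps are retained by taking $\zeta$ exponentially small in Theorem 1 and inverse polynomially small in Theorem 2. In Theorem 1, halve $\varepsilon$. In Theorem 2, start from the construction for $k+1$ and halve $\varepsilon$. ∎

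## References

[1] V. Krishnamurthy, A. Aprem and S. Bhatt, "Multiple stopping time POMDPs: Structural results & application in interactive advertising in social media," arXiv:1712.00524, 2017.

[2] W. S. Lovejoy, "Some monotonicity results for partially observed Markov decision processes," *Operations Research*, vol. 35, no. 5, 1987.

[3] V. Krishnamurthy, *Partially Observed Markov Decision Processes*. Cambridge University Press, 2016.

[4] T. Nakai, "The problem of optimal stopping in a partially observable Markov chain," *Journal of Optimization Theory and Applications*, vol. 45, no. 3, 1985.

[5] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of Markov decision processes," *Mathematics of Operations Research*, vol. 12, no. 3, 1987.

[6] C. Lusena, J. Goldsmith and M. Mundhenk, "Nonapproximability results for partially observable Markov decision processes," *Journal of Artificial Intelligence Research*, vol. 14, 2001.

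[7] N. Golowich, A. Moitra and D. Rohatgi, "Planning in observable POMDPs in quasipolynomial time," arXiv:2201.04735, 2022.

[8] O. Darwin and S. Kiefer, "On the sequential probability ratio test in hidden Markov models," arXiv:2207.14088, 2022.

[9] C. Papadimitriou, T. Pollner, A. Saberi and D. Wajc, "Online stochastic max-weight bipartite matching: Beyond prophet inequalities," arXiv:2102.10261, 2021.

[10] Y. Chen and D. A. Goldberg, "Beating the curse of dimensionality in options pricing and optimal stopping," arXiv:1807.02227, 2018.

[11] A. AmaniHamedani, A. Aouad, S. Işık, T. Kesselheim and A. Saberi, "Bayesian optimal stopping: Invincible prophets and achievable philosophers," arXiv:2611.26829, 2026.

[12] S. Cetin, Y. Chen and D. A. Goldberg, "Online stochastic packing and combinatorial allocation with general correlations," arXiv:2508.13458, 2025.

[13] C. H. Papadimitriou, "Games against nature," *Journal of Computer and System Sciences*, vol. 31, no. 2, 1985.

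[14] C. Lund, L. Fortnow, H. Karloff and N. Nisan, "Algebraic methods for interactive proof systems," *Journal of the ACM*, vol. 39, no. 4, 1992.

[15] A. Shamir, "IP = PSPACE," *Journal of the ACM*, vol. 39, no. 4, 1992.

[16] A. Shen, "IP = PSPACE: Simplified proof," *Journal of the ACM*, vol. 39, no. 4, 1992.

[17] S. J. Berkowitz, "On some relationships between monotone and non-monotone circuit complexity," technical report, University of Toronto, 1982.

[18] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," in *Proceedings of the 5th ACM Symposium on Theory of Computing*, 1973.
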